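# Sharp Sample-Size Thresholds for Verifying Moderate and Strong Stochastic Transitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Toyoda (2026) verifies weak stochastic transitivity by testing the null hypothesis that it fails, and asks about stronger notions. We determine the smallest sample size at which these notions can be verified at all. Suppose that each pair of $m$ items is compared $n$ times independently, and let $m\to\infty$. The threshold for $n$ is $C\log^3m$ for moderate stochastic transitivity, with an explicit constant $C\approx4.95$, and $(32/\pi^2)m^2\log m$ for strong stochastic transitivity. If $n$ is below the threshold by a fixed factor, every level-$\alpha$ test has power at most $\alpha+o(1)$ at **every** alternative. If $n$ is above it by a fixed factor, the power of the likelihood-ratio test tends to one at explicitly constructed alternatives. We also obtain the exact constant for $\lambda$-stochastic transitivity, for each fixed $\lambda\in(0,1)$.

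## 1 Introduction

This paper concerns the amount of pairwise comparison data needed to support a transitivity assumption. Three assumptions are standard. Suppose that $i$ is favored over $j$, and $j$ over $k$. Weak stochastic transitivity (WST) asks that $i$ be favored over $k$. Moderate stochastic transitivity (MST) asks that the probability of $i$ beating $k$ be at least the smaller of the other two probabilities. Strong stochastic transitivity (SST) asks that it be at least the larger. The distinction matters: for example, Shah et al. (2017) obtain estimation guarantees under SST that are impossible under MST or WST.

Tests that take transitivity or a transitive model as the null hypothesis, such as those of Iverson and Falmagne (1985) and Singh and Davidov (2026), can only provide evidence against it. Evidence in its favor requires the opposite null hypothesis.

The closest earlier work is Toyoda (2026), who studies the likelihood-ratio test of the null hypothesis that WST fails. Its critical value does not depend on the number of items $m$. At favorable alternatives, a bounded number $n$ of comparisons per pair suffices for rejection, however large $m$ is. Toyoda leaves SST and other notions as an open direction. Haddenhorst et al. (2021) give lower bounds on the expected sample size of sequential tests for several notions of transitivity, and develop procedures for WST.

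We ask how large $n$ must be before *some* valid test has nontrivial power at *some* alternative. A lower bound for this question is stronger than a minimax bound, because both the alternative and the test may be chosen as favorably as possible. For independent comparisons, a fixed level and $m\to\infty$, the answer is as follows.

| Property | Threshold for $n$ |
|---|---|
| WST | bounded in $m$ (Remark 1) |
| MST | $\dfrac{4(3\sqrt3-1)^2}{3\pi^2\log^22}\,\log^3m$ |
| SST | $\dfrac{32}{\pi^2}\,m^2\log m$ |

Theorem 1 proves the lower bounds for MST, SST and a family of notions between them. Theorem 2 constructs alternatives at which the likelihood-ratio test attains these bounds, including the constants. We know of no earlier determination of these thresholds.

Our lower bound uses the classical device of hiding a perturbation at a random location and truncating the likelihood ratio; see Ingster and Suslina (2003), Dümbgen and Spokoiny (2001) and Armstrong (2014). That device is normally applied at a parameter of one's choice. The main work here is to find enough hiding places in every transitive parameter. For MST, they may lie at any of about $\log m$ scales.

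Section 2 sets up the problem, Section 3 presents the results, and Section 4 lists remaining questions. All proofs are in the appendices.

## 2 Problem Statement

### 2.1 Model

We use the model of Toyoda (2026). For each pair $i<j$ in $\{1,\dots,m\}$, we observe $n$ comparisons with law $\mathrm{Ber}(p_{ij})$ and sample mean $\hat p_{ij}$. All comparisons are independent, and $p_{ji}=1-p_{ij}$. The parameter space is $\Theta_m=[0,1]^{m(m-1)/2}$. Logarithms are natural.

For $\lambda\in[0,1]$, put
$$F_\lambda(x,y)=\lambda\max(x,y)+(1-\lambda)\min(x,y).$$
This function is nondecreasing in $x$, $y$ and $\lambda$, and it commutes with increasing affine maps of its arguments. The following notion is standard; see, for example, Haddenhorst et al. (2021).

**Definition 1.** A parameter $p$ satisfies $\lambda$-stochastic transitivity ($\lambda$-ST) if, for all distinct $i,j,k$,
$$p_{ij}\ge1/2\ \text{ and }\ p_{jk}\ge1/2\quad\Longrightarrow\quad p_{ik}\ge F_\lambda(p_{ij},p_{jk}).$$

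MST is the case $\lambda=0$, and SST is the case $\lambda=1$. We test
$$H_0:\ \lambda\text{-ST fails}\qquad\text{vs.}\qquad H_1:\ \lambda\text{-ST holds}.$$
Let $\mathcal H_{0m}^\lambda\subset\Theta_m$ be the null set. A test is a function $\phi$ of the data with values in $[0,1]$. Its size is $\sup_{q\in\mathcal H_{0m}^\lambda}\mathbb E_q\phi$.

Two simple facts are used repeatedly. First, $\lambda$-ST implies WST, so under $H_1$ we can label the items so that
$$p_{ij}\ge1/2\quad(i<j),\qquad p_{ik}\ge F_\lambda(p_{ij},p_{jk})\quad(i<j<k).\tag{2.1}$$
Second, $q$ lies in the closure of $\mathcal H^\lambda_{0m}$ whenever some distinct $i,j,k$ satisfy
$$q_{ij}\ge1/2,\qquad q_{jk}\ge1/2,\qquad q_{ik}\le F_\lambda(q_{ij},q_{jk}).\tag{2.2}$$
By continuity, $\mathbb E_q\phi$ is then at most the size of $\phi$.

### 2.2 Likelihood-ratio test

Write $\mathrm{KL}$ for the Bernoulli Kullback–Leibler divergence. The likelihood-ratio statistic is
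$$T^\lambda_{n,m}=2n\inf_{q\in\mathcal H_{0m}^\lambda}\sum_{i<j}\mathrm{KL}(\hat p_{ij}\,\|\,q_{ij}),$$
and the test rejects when it exceeds a constant $c$.

## 3 Theory

For $\lambda<1$, define
$$w=\max(\lambda,1/2),\qquad \sigma^2=1+w^2+(1-w)^2,\qquad H=-w\log w-(1-w)\log(1-w),$$
$$I=\int_0^1\sqrt{1+2\rho}\,d\rho=\frac{3\sqrt3-1}{3},\qquad C_\lambda=\frac{8\sigma^2I^2}{\pi^2H^2}.$$
The threshold is
$$n_\lambda(m)=\begin{cases}C_\lambda\log^3m,&0\le\lambda<1,\\[2pt] (32/\pi^2)\,m^2\log m,&\lambda=1.\end{cases}$$
Numerically, $C_\lambda\approx4.95$ for every $\lambda\le1/2$, while $C_{0.75}\approx8.15$ and $C_{0.9}\approx27.3$.

### 3.1 Type I error control

As for WST, validity requires no correction for the number of items. This is the intersection–union principle (Berger, 1982), and a crude version is enough here.

**Proposition 1.** *For all $\lambda\in[0,1]$, $n\ge1$, $m\ge3$ and $c>0$,*
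$$\sup_{p\in\mathcal H_{0m}^\lambda}\mathbb P_p(T^\lambda_{n,m}>c)\le6e^{-c/6}.$$

Appendix A.1 contains the proof. In particular, $c=6\log(6/\alpha)$ gives level $\alpha$ in finite samples.

### 3.2 A lower bound for all tests and all alternatives

Our main result says that below the threshold, no test is appreciably better than ignoring the data.

**Theorem 1.** *Fix $\lambda\in[0,1]$ and $\delta\in(0,1)$. There are $a>0$ and $m_0$, depending only on $\lambda$ and $\delta$, with the following property. If $m\ge m_0$ and $n\le(1-\delta)n_\lambda(m)$, then every test $\phi$ satisfies*
$$\sup_{p\in\Theta_m}\mathbb E_p\phi\ \le\ \sup_{q\in\mathcal H_{0m}^\lambda}\mathbb E_q\phi+m^{-a}.$$

Appendix A.2 contains the proof.

**Remark 1. Contrast with WST.** If $p_{ij}=1$ for all $i<j$, Toyoda's statistic equals $2n\log2$ almost surely. The proof of Proposition 1 also applies to WST. Hence any $n>3\log_2(6/\alpha)$ gives a level-$\alpha$ test with power one at this alternative, for every $m$. By Theorem 1, no choice of statistic or alternative preserves this independence of $m$ for MST or SST.

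**Remark 2. Other designs.** Theorem 1 also covers every unbalanced, sparse or adaptive procedure that compares each pair at most $n$ times, since such a procedure can be run on the complete data. The test may be tailored to the alternative, including its ranking.

**Remark 3. Relation to the signal-strength condition.** Toyoda's power guarantee assumes $n\Delta^2/\log m\to\infty$, where $\Delta$ is a lower bound on the $\ell_\infty$-distance to the null set. For $\lambda$-ST, such a distance forces $p_{ik}\ge F_\lambda(p_{ij},p_{jk})+\Delta$ in (2.1). Repeated halving then gives $\Delta=O(1/\log m)$, and for SST, summing along a row gives $\Delta=O(1/m)$. The analogous condition can therefore hold only when $n/n_\lambda(m)\to\infty$. Theorem 1 shows that the order $n_\lambda(m)$ is intrinsic to the problem.

### 3.3 Type II error control above the threshold

The constants in Theorem 1 cannot be increased.

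**Theorem 2.** *Fix $\lambda\in[0,1]$, $\delta>0$ and $c>0$. There are $a>0$ and $m_0$ such that, for each $m\ge m_0$, an explicit parameter $p\in\Theta_m$ satisfies $\lambda$-ST and*
$$\mathbb P_p(T^\lambda_{n,m}\le c)\le m^{-a}\qquad\text{for all }n\ge(1+\delta)n_\lambda(m).$$

Appendix A.3 contains the construction and the proof.

To combine the results, fix $\lambda$ and $\alpha\in(0,1)$. Let $\Pi^\lambda_{n,m}$ be the supremum of the power over all level-$\alpha$ tests and all alternatives. As $m\to\infty$,
$$\Pi^\lambda_{n,m}\longrightarrow\begin{cases}\alpha&\text{if }\limsup n/n_\lambda(m)<1,\\ 1&\text{if }\liminf n/n_\lambda(m)>1.\end{cases}$$

**Remark 4. Interpretation of the constants.** The following description is informal and is not used in the proofs. On the scale $\arcsin(2p-1)$, the noise has standard deviation about $n^{-1/2}$, and the available range has length $\pi/2$.

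There are about $m^{1+2\rho}$ triples spanning about $m^\rho$ consecutive ranks. For $\lambda<1$, each needs a margin of $\sigma\sqrt{2(1+2\rho)\log m/n}$. These margins accumulate at rate $1/H$ per unit of the logarithm of the span. Setting their total equal to $\pi/2$ gives $C_\lambda\log^3m$.

For SST, about $m^2$ neighboring entries need gaps of $\sqrt{8\log m/n}$, and about $m$ such gaps accumulate along a row.

## 4 Conclusion

The likelihood-ratio approach to verifying WST remains valid for stronger notions, but its power is subject to a limit shared by all tests. As $m\to\infty$, MST requires about $4.95\log^3m$ comparisons per pair, and SST about $3.24\,m^2\log m$, even at the most favorable alternative. The likelihood-ratio test attains both thresholds.

Three questions remain. First, the results are asymptotic, and we have not assessed their accuracy for moderate $m$. Second, $\lambda$ is fixed, so the transition between the two orders as $\lambda\to1$ with $m$ is open. Third, the thresholds may change if only the total number of comparisons is constrained.

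---

# Supplementary Material

We write $F=F_\lambda$. All asymptotic notation refers to $m\to\infty$ and is uniform over the parameters, pairs and triples under consideration.

## A Proofs of Theorems

### A.1 Proof of Proposition 1

Let $p$ violate $\lambda$-ST on some triple. The parameter that equals $p$ on the three pairs of this triple and $\hat p$ elsewhere belongs to the null set. Hence $T^\lambda_{n,m}$ is at most the sum of $2n\,\mathrm{KL}(\hat p_e\|p_e)$ over these three pairs $e$. By the Chernoff bound, each term exceeds $c/3$ with probability at most $2e^{-c/6}$. ∎

### A.2 Proof of Theorem 1

A test may ignore observations, so we can take $n=\lfloor(1-\delta)n_\lambda(m)\rfloor$. Let $\alpha$ be the size of $\phi$. It suffices to bound $\mathbb E_p\phi$ when $p$ satisfies $\lambda$-ST, and we label the items as in (2.1). Put
$$\zeta=\frac{(\log m)^{3/2}}{n},\qquad\theta(x)=\arcsin(2x-1).$$
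The function $\theta$ maps $[1/2,1]$ onto $[0,\pi/2]$. Its derivative $1/\sqrt{x(1-x)}$ is increasing, so
$$\theta(y)-\theta(x)\ge\frac{y-x}{\sqrt{x(1-x)}}\qquad(1/2\le x\le y\le1,\ x<1).\tag{A.1}$$

In each case below we choose a constant $\varepsilon\in(0,1/2)$, and then define $\eta\in(0,1/3)$ by $1+4\eta=(1-\varepsilon)^{-1/2}$. We construct many perturbations of $p$ satisfying (2.2) and apply Lemma 1.

#### The case $\lambda<1$

This part uses the function $g$ of Lemma 3, and the ladders and fragile triples of Definition 2 and Lemma 4.

**Step 1: Constants.** Choose $\varepsilon$, a number $H'>H$ (which determines $g$), and an even integer $K\ge8$ such that
$$\Gamma:=(1-\varepsilon)\sqrt2\,\sigma\,\frac{g(K)\sqrt{\log(K/2)}}{(\log8K)^{3/2}}\int_0^{1-\varepsilon}\sqrt{1+2\rho}\,d\rho\ >\ \frac\pi2\sqrt{(1-\delta)C_\lambda}.\tag{A.2}$$
This is possible because, on letting $K\to\infty$ and then $H'\downarrow H$ and $\varepsilon\downarrow0$, the left side tends to $\sqrt2\sigma I/H=(\pi/2)\sqrt{C_\lambda}$. These constants are now fixed.

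Let $R=\lfloor\log m/\log8K\rfloor$. For $0\le r\le R$, put
$$h_r=(8K)^{R-r},\qquad b_r=(K/2)^r,\qquad\Lambda_r=\log(h_rb_r^3).$$
We have $(K/2)^3\ge8K$ and $h_rb_r\le m$. Thus, for large $m$,
$$\tfrac12\log m\le\Lambda_r\le3\log m,\qquad\Lambda_r\ge(R+2r)\log(K/2).\tag{A.3}$$
Define $t_0=1/2$ and $t_{r+1}=t_r+g(K)s_r$, where
$$s_r=\begin{cases}(1-\varepsilon)\,\sigma\sqrt{2t_r(1-t_r)\Lambda_r/n},&t_r\le1-\zeta,\\[2pt](1-\lambda)\Lambda_r/(8n),&t_r>1-\zeta.\end{cases}$$

**Step 2: The levels $t_r$ eventually exceed one.** Let $R_1=\lfloor(1-\varepsilon)R\rfloor$. If $t_{R_1}\le1-\zeta$, then (A.1) and (A.3) give
$$\frac\pi2\ge\theta(t_{R_1})\ge(1-\varepsilon)\sigma g(K)\sqrt{\frac{2\log(K/2)}n}\sum_{r=0}^{R_1-1}\sqrt{R+2r}=(\Gamma+o(1))\frac{(\log m)^{3/2}}{\sqrt n}.$$
For large $m$, this contradicts (A.2). Therefore $t_{R_1}>1-\zeta$.

There are $R-1-R_1\asymp\log m$ further steps up to index $R-1$, each of order $\log m/n$. Their sum exceeds $\zeta$ for large $m$. Hence $t_{R-1}>1$.

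**Step 3: A scale with many fragile triples.** The first $h_0$ items, taken as singleton blocks, form an $(h_0,b_0,t_0)$-ladder. Apply Lemma 4 successively with $s=s_0,s_1,\dots,s_{R-2}$. If conclusion (ii) always held, we would obtain a ladder with $8K$ blocks and level $t_{R-1}>1$, which is impossible.

Thus conclusion (i) holds at some index $r$. We drop this index and write $t'=t+g(K)s$ and $\bar p_e=\min(p_e,t')$. We have a family of $N$ triples $i<j<k$, with each pair in at most $D$ of them, where
$$N\ge\frac{e^\Lambda}{64K},\qquad D=4Kb\le4Ke^{\Lambda/3}.\tag{A.4}$$
Every triple in the family satisfies
$$p_{ij},p_{jk},p_{ik}\ge t,\qquad p_{ik}<F(\bar p_{ij},\bar p_{jk})+s.\tag{A.5}$$
For each one, we now construct a parameter $q$ that satisfies (2.2) and agrees with $p$ outside the triple.

**Step 4: Perturbations when $t\le1-\zeta$.** Of the pairs $ij$ and $jk$, give weight $w_e=w$ to the one with the larger $\bar p_e$ and weight $w_e=1-w$ to the other, breaking ties arbitrarily. Let $w_{ik}=1$, so that $\sum_ew_e^2=\sigma^2$. Put $u=s/\sigma^2$ and
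$$q_{ik}=p_{ik}-u,\qquad q_e=\max(p_e,\ \bar p_e+w_eu)\quad(e=ij,jk).$$
We have $w\ge1-w$ and $\lambda w+(1-\lambda)(1-w)=\sigma^2-1$. Therefore (A.5) gives
$$F(q_{ij},q_{jk})\ge F(\bar p_{ij},\bar p_{jk})+(\sigma^2-1)u>p_{ik}-u=q_{ik},$$
so (2.2) holds.

Each coordinate moves by at most $w_eu$, and a coordinate that moves has $t\le p_e\le t+(g(K)+1)s$. Since $1-t\ge\zeta$, we have $s/(1-t)=O((\log m)^{-1/4})$. Consequently $q\in\Theta_m$ for large $m$, and every moving coordinate satisfies
$$|q_e-p_e|\le\eta(1-p_e),\qquad p_e(1-p_e)=(1+o(1))\,t(1-t).$$
It follows that
$$\frac{n(q_e-p_e)^2}{2p_e(1-p_e)}\le(1+o(1))(1-\varepsilon)^2\frac{w_e^2\Lambda}{\sigma^2}\le A_e:=(1-\varepsilon)^{3/2}\frac{w_e^2\Lambda}{\sigma^2}.$$

By Lemma 2(b), the likelihood ratio at $e$ exceeds
$$M_e=\exp\{(1-\varepsilon)w_e^2\Lambda/\sigma^2\}$$
with $\mathbb P_q$-probability at most $e^{-\eta^2A_e}$. This is also true for an unchanged coordinate, whose likelihood ratio is one. Since $\sigma^2\ge3/2$ and $1-w\le w_e\le1$, the hypotheses of Lemma 1 hold with
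$$M=e^{(1-\varepsilon)\Lambda},\qquad M'=e^{2(1-\varepsilon)\Lambda/3},\qquad\gamma=m^{-a_1},\tag{A.6}$$
where $a_1>0$ depends only on $\lambda$ and $\delta$.

**Step 5: Perturbations when $t>1-\zeta$.** Put $u=s/(1-\lambda)=\Lambda/(8n)$. Keep $q_{ik}=p_{ik}$, and set $q_e=\min(1,p_e+u)$ for $e=ij,jk$.

If both new values equal one, (2.2) is immediate. Otherwise the smaller value has increased by $u$, so $F$ has increased by at least $(1-\lambda)u=s$, and (2.2) follows from (A.5). By Lemma 2(a), each of the two likelihood ratios is at most $e^{\Lambda/4}$. Since $\varepsilon<1/2$, the values (A.6) are again admissible.

**Step 6: The power bound.** Distinct triples share at most one pair, so Lemma 1 applies. By (A.4) and (A.6),
$$\frac{M+3DM'}N\le64Ke^{-\varepsilon\Lambda}+768K^2e^{-2\varepsilon\Lambda/3}.$$
Since $\Lambda\ge\frac12\log m$, we obtain $\mathbb E_p\phi\le\alpha+3m^{-a_1}+O(m^{-\varepsilon/6})$, uniformly in $p$ and $\phi$.

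#### The case $\lambda=1$

Choose $\varepsilon\in(0,1/3)$ with $(1-\varepsilon)(1-3\varepsilon)>\sqrt{1-\delta}$, and put $d=(1-\varepsilon)\sqrt{8\log m/n}$. Then $\pi/(2d)<(1-3\varepsilon)m$.

Fix $i\le\varepsilon m$. By (2.1),
$$1/2\le p_{i,i+1}\le p_{i,i+2}\le\dots\le p_{im}.$$
For $i<j<m$, call $(x,y)=(p_{ij},p_{i,j+1})$ a step. This row has at least $(1-\varepsilon)m-1$ steps. We discard two kinds.

- Steps with $\theta(y)-\theta(x)\ge d$. There are at most $(1-3\varepsilon)m$ of these.
- Steps with $x>1-\zeta$ and $y-x>\log m/(2n)$. There are at most $2\sqrt{\log m}$ of these.

For large $m$, at least $\varepsilon m$ steps remain, and at least half of them have the same parity of $j$. Keeping those in each row $i\le\varepsilon m$ gives $N\ge\varepsilon^2m^2/4$ steps, no two of which share a pair.

For each retained step, we make its two coordinates equal, which gives (2.2) on the triple $(i,j,j+1)$. If $x>1-\zeta$, we raise $x$ to $y$. The likelihood ratio is then at most $m$ by Lemma 2(a).

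If $x\le1-\zeta$, we move both coordinates to $(x+y)/2$. By (A.1),
$$y-x\le d\sqrt{x(1-x)}=O((\log m)^{-1/4})\,(1-x).$$
Thus, for large $m$, both coordinates satisfy $|q_e-p_e|\le\eta(1-p_e)$ and
$$\frac{n(q_e-p_e)^2}{2p_e(1-p_e)}\le(1+o(1))\frac{nd^2}8\le A:=(1-\varepsilon)^{3/2}\log m.$$
By Lemma 2(b), each likelihood ratio exceeds $m^{1-\varepsilon}$ with $\mathbb P_q$-probability at most $e^{-\eta^2A}$.

Lemma 1, with $D=1$ and $M=M'=m^{2-2\varepsilon}$, now gives
$$\mathbb E_p\phi\le\alpha+3e^{-\eta^2A}+\frac2\varepsilon\,m^{-\varepsilon}.$$
In both cases, the theorem follows by taking $a$ small enough. ∎

### A.3 Proof of Theorem 2

Choose $\beta\in(0,\pi/4)$ such that $\kappa:=(1+\delta)(1-4\beta/\pi)^2>1$, and fix $\kappa'\in(1,\kappa)$. For $\rho\in[0,1]$, define
$$\vartheta(\rho)=\beta+\Big(\frac\pi2-2\beta\Big)\times\begin{cases}I^{-1}\int_0^\rho\sqrt{1+2z}\,dz,&\lambda<1,\\ \rho,&\lambda=1,\end{cases}\qquad f(\rho)=\frac{1+\sin\vartheta(\rho)}2.$$
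The range of $f$ is a compact subset of $(1/2,1)$. Its derivative $f'=\sqrt{f(1-f)}\,\vartheta'$ is continuous and positive. For $i<j$, set
$$p_{ij}=\begin{cases}f\big(\log(j-i)/\log m\big),&\lambda<1,\\ f\big((j-i)/m\big),&\lambda=1.\end{cases}$$

Let $\xi=\sqrt{c/n}$, and consider the event
$$\hat p_{ij}>1/2+\xi\quad(i<j),\qquad\hat p_{ik}>F(\hat p_{ij},\hat p_{jk})+2\xi\quad(i<j<k).\tag{A.7}$$
On this event, every $q$ with $\|q-\hat p\|_\infty\le\xi$ satisfies $\lambda$-ST. Indeed, $q_{ij}>1/2$ for all $i<j$, so only increasing triples meet the premise of Definition 1, and these satisfy its conclusion. As in Toyoda (2026, proof of Theorem 3), Pinsker's inequality then gives $T^\lambda_{n,m}\ge4n\xi^2>c$.

By Hoeffding's inequality, the first part of (A.7) fails with probability at most $m^2e^{-c_1n}$ for some constant $c_1>0$. This is smaller than any power of $1/m$ for large $m$.

For the second part, we use contrasts $S=\sum_e\omega_e\hat p_e$ with $\sum_e|\omega_e|=2$ and one coefficient equal to one. Put $V=\sum_e\omega_e^2p_e(1-p_e)$, which is bounded away from zero. Bernstein's inequality gives, for $y>0$,
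$$\mathbb P_p(S\le\mathbb E_pS-y)\le\exp\Big\{-\frac{ny^2}{2V+4y/3}\Big\}.$$
Suppose that $\mathbb E_pS\ge(1-o(1))z\sqrt V$, where $0<z=o(1)$ and $\xi=o(z)$. Taking $y=(1-o(1))z\sqrt V$ then yields
$$\mathbb P_p(S\le2\xi)\le\exp\{-(1-o(1))nz^2/2\}.\tag{A.8}$$

#### The case $\lambda<1$

Since $F_\lambda\le F_w$, it suffices to control, for each $i<j<k$, the two contrasts
$$S=\hat p_{ik}-w\hat p_e-(1-w)\hat p_{e'},\qquad\{e,e'\}=\{ij,jk\}.$$
Call the difference between the two labels of a pair its span. Let $\ell=k-i$ and $\rho=\log\ell/\log m$, and let $x\ell$ be the span of $e$. Then
$$\mathbb E_pS=w\Big[f(\rho)-f\Big(\rho+\frac{\log x}{\log m}\Big)\Big]+(1-w)\Big[f(\rho)-f\Big(\rho+\frac{\log(1-x)}{\log m}\Big)\Big].$$
Both brackets are positive, so $p$ satisfies $\lambda$-ST. We claim that
$$\frac{\mathbb E_pS}{\sqrt V}\ge(1-o(1))z,\qquad z=\frac{H\,\vartheta'(\rho)}{\sigma\log m}.\tag{A.9}$$

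Fix $x_0\in(0,1/2)$ so small that $2(1-w)(\min f')\log(1/x_0)\ge H\max\vartheta'$. If $\min(x,1-x)<x_0$, one bracket alone gives (A.9), because $\sqrt V\le\sigma/2$.

Otherwise, all three arguments of $f$ equal $\rho+O(1/\log m)$. Hence $V=(1+o(1))\sigma^2f(\rho)(1-f(\rho))$ and
$$\mathbb E_pS=(1+o(1))\frac{f'(\rho)}{\log m}\big[-w\log x-(1-w)\log(1-x)\big].$$
The last bracket is minimized at $x=w$, where it equals $H$. This proves (A.9).

We have $z\asymp1/\log m$ and $\xi=O((\log m)^{-3/2})$, so (A.8) applies. Moreover, $n\ge(1+\delta)C_\lambda\log^3m$ gives
$$nz^2/2\ge\kappa(1+2\rho)\log m=\kappa\log(m\ell^2).$$
There are at most $2m\ell$ contrasts with a given $\ell$. For large $m$, the second part of (A.7) therefore fails with probability at most
$$\sum_{\ell\ge2}2m\ell\,(m\ell^2)^{-\kappa'}=O(m^{1-\kappa'}).$$

#### The case $\lambda=1$

The parameter $p$ satisfies SST because $f$ is increasing. By telescoping, the second part of (A.7) holds if all the contrasts
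$$\hat p_{ik}-\hat p_{i,k-1},\qquad\hat p_{ik}-\hat p_{i+1,k}\qquad(k-i\ge2)$$
exceed $2\xi$. There are fewer than $m^2$ of them. Each satisfies
$$\frac{\mathbb E_pS}{\sqrt V}=(1+o(1))z,\qquad z=\frac{\pi/2-2\beta}{\sqrt2\,m}.$$
Here $\xi=o(z)$ and $nz^2/2\ge2\kappa\log m$. By (A.8), the failure probability is at most $m^{2-2\kappa'}$ for large $m$.

In both cases, any $a\in(0,\kappa'-1)$ has the required property. ∎

## B Lemmas and their Proofs

**Lemma 1.** *Let $p\in\Theta_m$, and let $q^1,\dots,q^N$ lie in the closure of $\mathcal H^\lambda_{0m}$. Assume the following.*

1. *Each $q^\nu$ agrees with $p$ outside a set $E_\nu$ of at most three pairs.*
2. *We have $|E_\nu\cap E_{\nu'}|\le1$ for $\nu\ne\nu'$, and each pair belongs to at most $D$ of these sets.*
3. *For $e\in E_\nu$, the law of the data at $e$ under $q^\nu$ has a density $L_{\nu e}$ with respect to its law under $p$.*
4. *There are positive numbers $M_{\nu e}\le M'$ with $\prod_{e\in E_\nu}M_{\nu e}\le M$ and $\mathbb P_{q^\nu}(L_{\nu e}>M_{\nu e})\le\gamma$.*

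*Then every test $\phi$ of size $\alpha$ satisfies*
$$\mathbb E_p\phi\le\alpha+3\gamma+\sqrt{\frac{M+3(D-1)M'}N}.$$

*Proof.* Let
$$\tilde L_{\nu e}=L_{\nu e}\mathbf 1\{L_{\nu e}\le M_{\nu e}\},\qquad Y_\nu=\prod_{e\in E_\nu}\tilde L_{\nu e},\qquad Y=\frac1N\sum_\nu Y_\nu.$$
Each $\tilde L_{\nu e}$ has $\mathbb P_p$-mean in $[1-\gamma,1]$. By independence across pairs, $1-3\gamma\le\mathbb E_pY_\nu\le1$. Also $\mathbb E_p[\phi Y_\nu]\le\mathbb E_{q^\nu}\phi\le\alpha$.

We have $\mathbb E_pY_\nu^2\le M$. If $E_\nu$ and $E_{\nu'}$ are disjoint, then $Y_\nu$ and $Y_{\nu'}$ are independent. If $\nu\neq\nu'$ and they share the pair $e$, then
$$\mathbb E_p[Y_\nu Y_{\nu'}]\le\mathbb E_p[\tilde L_{\nu e}\tilde L_{\nu'e}]\le M'.$$
For each $\nu$, this occurs for at most $3(D-1)$ indices $\nu'$. Hence $\mathrm{Var}_p(Y)\le(M+3(D-1)M')/N$. Finally,
$$\mathbb E_p\phi\le\mathbb E_p[\phi Y]+\mathbb E_p|1-Y|\le\alpha+3\gamma+\sqrt{\mathrm{Var}_p(Y)}.\qquad∎$$

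**Lemma 2.** *Let $x\in[1/2,1]$. In each case below, the likelihood ratio $L$ of $n$ independent $\mathrm{Ber}(y)$ trials with respect to $n$ independent $\mathrm{Ber}(x)$ trials exists and satisfies the stated bound.*

*(a) If $x\le y\le1$, then $L\le e^{2n(y-x)}$.*

*(b) If $x<1$, $0<\eta\le1/3$, $|y-x|\le\eta(1-x)$ and $n(y-x)^2/(2x(1-x))\le A$, then*
$$\mathbb P_y\big(L>e^{(1+4\eta)A}\big)\le e^{-\eta^2A}.$$

*Proof.* (a) If $x=1$, then $y=1$ and $L=1$. Otherwise, each trial contributes a factor of at most $y/x\le1+2(y-x)$.

(b) Write the likelihood ratio of one trial as $1+W$. Then $|W|\le\eta$, $\mathbb E_xW=0$ and $\mathbb E_xW^2\le2A/n$. Taylor's theorem gives
$$(1+W)^{1+\eta}\le1+(1+\eta)W+\frac{\eta(1+\eta)}{2(1-\eta)}W^2.$$
Since $(1+\eta)/(1-\eta)\le1+3\eta$, we obtain
$$\mathbb E_yL^\eta=\mathbb E_xL^{1+\eta}\le e^{\eta(1+3\eta)A}.$$
Now apply Markov's inequality to $L^\eta$. ∎

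**Lemma 3.** *Let $\lambda<1$ and $H'>H$. There is $\ell_0\ge1$ such that the nondecreasing function*
$$g(\ell)=\frac{\max\{0,\log(\ell/\ell_0)\}}{H'}$$
*has the following property. Every integer $\ell\ge2$ is a sum $\ell_1+\ell_2$ of positive integers with*
$$F(g(\ell_1),g(\ell_2))+1\ge g(\ell).$$

*Proof.* Take $\ell_1=\lceil w\ell\rceil$ and $\ell_2=\ell-\ell_1$. As $\ell\to\infty$,
$$F\big(\log(\ell_1/\ell),\log(\ell_2/\ell)\big)\to F(\log w,\log(1-w))=-H.$$
Choose $\ell_0$ so that, for all $\ell>\ell_0$, we have $\ell_2\ge1$ and the left side is at least $-H'$. For these $\ell$, we have $g(\ell_i)\ge g(\ell)+\log(\ell_i/\ell)/H'$ for $i=1,2$, which gives the claim. For $\ell\le\ell_0$, we have $g(\ell)=0$, and any split works. ∎

The last lemma is the combinatorial core of Theorem 1. It shows that either many triples are close to a violation, or the items can be arranged in larger blocks separated by higher winning probabilities.

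**Definition 2.** Let $p$ satisfy (2.1). An *$(h,b,t)$-ladder* is a sequence of disjoint sets $B_1,\dots,B_h$ of $b$ items each, called blocks, such that
$$i<j\ \text{ and }\ p_{ij}\ge t\qquad\text{whenever }i\in B_r,\ j\in B_{r'},\ r<r'.$$
We call $t$ its level.

**Lemma 4.** *Let $\lambda<1$, let $p$ satisfy (2.1), and let $g$ be as in Lemma 3. Let $K\ge2$ be even, and consider an $(h,b,t)$-ladder with $h$ divisible by $8K$. For $s>0$, put $t'=t+g(K)s$ and $\bar p_e=\min(p_e,t')$. Call a triple $i<j<k$ **fragile** if its items lie in three different blocks and*
$$p_{ik}<F(\bar p_{ij},\bar p_{jk})+s.$$
*Then at least one of the following holds.*

*(i) There is a family of at least $hb^3/(64K)$ fragile triples in which each pair occurs at most $4Kb$ times.*

*(ii) There is an $(h/(8K),\,Kb/2,\,t')$-ladder.*

*Proof.* Put $h'=h/(8K)$, and divide the ladder into $4h'$ groups of $2K$ consecutive blocks. Say that two groups *conflict* if their union contains at least $b^3/8$ fragile triples. Take a maximal matching in the graph of conflicts.

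Suppose that the matching has at least $h'$ edges. Collect the fragile triples in the unions of matched groups. These unions are disjoint and have $4Kb$ items each. We obtain at least $h'b^3/8$ triples, with each pair in at most $4Kb$ of them. This is (i).

Otherwise, there are $2h'$ unmatched groups $G_1,\dots,G_{2h'}$, listed in increasing order. By maximality, no two of them conflict. Let $U_r$ be the union of the first $K$ blocks of $G_r$. Call a pair $i<j$ *low* if $p_{ij}<t'$. We claim that, for $1\le r<2h'$,
$$\text{fewer than one eighth of the pairs in }U_r\times U_{r+1}\text{ are low.}\tag{B.1}$$

To prove this, choose independently and uniformly $z_0\in U_r$, $z_K\in U_{r+1}$, and $z_l$ from block $K+l$ of $G_r$ for $1\le l<K$. Then $z_0<\dots<z_K$, and these items lie in different blocks. The sets from which they are drawn are disjoint and have at least $b$ elements each. A given triple is therefore contained in the sample with probability at most $b^{-3}$. Since $G_r$ and $G_{r+1}$ do not conflict, the sample contains a fragile triple with probability less than $1/8$.

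If it contains none, we show by induction on $\ell$ that
$$p_{z_lz_{l+\ell}}\ge t+s\,g(\ell)\qquad(0\le l<l+\ell\le K).$$
For $\ell=1$, this is the ladder property, since $g(1)=0$. For $\ell\ge2$, use the split $\ell=\ell_1+\ell_2$ of Lemma 3. Because $t+sg(\ell_i)\le t'$, the induction hypothesis also holds with $\bar p$ in place of $p$. The triple $(z_l,z_{l+\ell_1},z_{l+\ell})$ is not fragile, so
$$p_{z_lz_{l+\ell}}\ge t+sF(g(\ell_1),g(\ell_2))+s\ge t+sg(\ell).$$
Taking $\ell=K$ shows that $(z_0,z_K)$ is not low. As this pair is uniform on $U_r\times U_{r+1}$, (B.1) follows.

Call an item of $U_r$ *good* if, for each of the sets $U_{r-1}$ and $U_{r+1}$ that exists, it forms a low pair with fewer than half of the items of that set. By (B.1) and Markov's inequality, each of these requirements excludes less than a quarter of $U_r$. Hence $U_r$ contains at least $Kb/2$ good items.

For $1\le r\le h'$, let $B'_r$ consist of $Kb/2$ good items of $U_{2r}$. If $i\in B'_r$ and $k\in B'_{r+1}$, then some $j\in U_{2r+1}$ forms a low pair with neither of them. By (2.1),
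$$p_{ik}\ge\min(p_{ij},p_{jk})\ge t'.$$
Applying (2.1) repeatedly extends this bound to nonconsecutive blocks. Thus $B'_1,\dots,B'_{h'}$ is the ladder required in (ii). ∎
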